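\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Power Envelope Covariance beyond the Data Rank: an Identifiability Threshold for Phase-Incoherent Sources with Known Topographies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leakage correction by orthogonalisation requires the number $R$ of brain regions to be at most the rank $r$ of the recording. We determine how far power envelope connectivity can be recovered beyond this limit. In our model each region has one known topography, the phases are independent and uniform, and the envelopes are arbitrarily dependent. The recording also contains unknown Gaussian activity and any number of independent sources with unknown topographies. For generic regional topographies there is a threshold $R^{*}(r)$. Up to it, the law of one observation determines the power covariance of every pair of distinct regions, and above it, that of no pair. We prove that $R^{*}(r)\sim r^{2}/\sqrt{6}$ and that $1012\le R^{*}(70)\le 2000$. In contrast, the correlations of log-power and of amplitude envelopes cease to be identifiable as soon as $R>r$, even without noise. Up to the threshold, an explicit estimator recovers smooth time-varying power covariances at the rate $n^{-2/5}$ from independent observations, under moment conditions. The proof of the threshold combines free probability with an exchange argument on pairs of regions.
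\end{abstract}

\section{Introduction}\label{sec:intro}

The amplitudes of neural oscillations rise and fall together across distant cortical regions. In magnetoencephalography (MEG), this co-modulation is a principal measure of functional connectivity \citep{hipp}. Its main obstacle is source leakage. Every reconstructed regional signal is a mixture of many sources, so uncoupled regions can appear connected, and a true connection can be copied onto neighbouring pairs as a ghost interaction \citep{wens,palva}.

The obstacle is most severe when there are more regions than dimensions in the data. \citet{yang} estimate time-varying correlations of log-power envelopes among $R=200$ regions, from a recording whose effective rank is about $70$. They observe that the standard leakage correction is then unavailable, and replace it with a rank-truncated version. Their analysis raises a question that precedes the choice of estimator: for how many regions, and for which measure of envelope coupling, does a recording of rank $r$ determine the network at all? Earlier work bearing on this question follows two lines.

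\textbf{Leakage correction based on orthogonalisation.} Pairwise orthogonalisation was developed by \citet{hipp} and \citet{brookes}, and its symmetric multivariate form by \citet{colclough}. The multivariate form needs $R\le r$, because an $r$-dimensional space contains at most $r$ orthogonal signals. Orthogonalisation also alters the signals, so the connectivity measured afterwards need not be that of the sources \citep{wens,panachakel}.

\textbf{Leakage correction based on moments.} Antisymmetric statistics cancel the contribution of any instantaneously mixed independent source. This principle underlies imaginary coherency \citep{nolte} and its third-order analogue \citep{chella}. \citet{hindriks} separate power correlation into coherence terms and a fourth cumulant. In signal processing, fourth cumulants and Khatri--Rao products are known to resolve more sources than sensors, up to order $r^{2}$ for suitable mixing matrices \citep{delathauwer,ma,wang}. Those guarantees limit the total number of non-Gaussian or modulated sources. Separation with dependent variances was studied for square mixtures by \citet{hyvarinen}.

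An MEG network combines three difficulties. First, the regions outnumber the rank. Second, their envelopes are dependent, and this dependence is the target. Third, the recording contains an unknown number of other sources, which may be bursty and therefore non-Gaussian. We treat the three together, for regions with known topographies and independent uniform phases.

We show that one antisymmetric fourth cumulant determines every between-region power covariance that can be identified from the law of an observation. For generic topographies, it identifies all of them up to $(1+o(1))r^{2}/\sqrt6$ regions, and no method identifies any of them beyond that threshold. An unlimited number of interfering sources therefore costs only a factor $\sqrt{2/3}$, asymptotically, relative to the noise-free limit $r(r+1)/2$. The gain depends on using power itself. For every non-polynomial transformation of moderate growth, including the logarithm and the square root, the limit is $r$ even without noise.

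Section~\ref{sec:method} presents the model, the estimator and the theory. Section~\ref{sec:real} evaluates the bounds at the ranks found in MEG, and Section~\ref{sec:conclusion} discusses limitations. The longer proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Let $\mathbf x\in\CC^{r}$ be the band-limited analytic signal at one time point, with $r\ge2$. We write
\begin{equation}\label{eq:model}
\mathbf x=A\mathbf s+\mathbf e,\qquad A=(a_1,\dots,a_R)\in\RR^{r\times R},\qquad R\ge 2.
\end{equation}
Here $s_j$ is the signal of region $j$, $a_j$ is its known topography, and $\mathbf e$ is the background. The power envelope of region $j$ is $P_j=|s_j|^{2}$. The goal is to recover
\[
C_{ij}=\Cov(P_i,P_j),\qquad 1\le i<j\le R .
\]

For a centred random vector $\mathbf x$ with finite fourth moments, let $\mathbf x^{\circ}$ be the centred Gaussian vector whose real and imaginary parts have the same joint covariance. For $\xi,\eta\in\RR^{r}$ define
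\begin{equation}\label{eq:gamma}
\omega_{\mathbf x}=\im\bigl\{\overline{(\xi^{\top}\mathbf x)}\,(\eta^{\top}\mathbf x)\bigr\},\qquad
\Gamma_{\mathbf x}(\xi,\eta)=2\,\E\,\omega_{\mathbf x}^{2}-2\,\E\,\omega_{\mathbf x^{\circ}}^{2}.
\end{equation}
Imaginary coherency uses the mean of $\omega_{\mathbf x}$. The polynomial $\Gamma_{\mathbf x}$ uses the excess of its mean square over the Gaussian value.

The estimator evaluates $\Gamma_{\mathbf x}$ at pairs of topographies. Put $y_j=a_j^{\top}\mathbf x$, $S_{ij}=\E\,\bar y_iy_j$ and $\tilde S_{ij}=\E\,y_iy_j$. By the Isserlis formula, $\kappa_{ij}=\Gamma_{\mathbf x}(a_i,a_j)$ equals
\begin{equation}\label{eq:kappa}
2\,\E\{\im(\bar y_iy_j)\}^{2}-S_{ii}S_{jj}-|S_{ij}|^{2}+2\re (S_{ij}^{2})-|\tilde S_{ij}|^{2}+\re\bigl(\overline{\tilde S_{ii}}\,\tilde S_{jj}\bigr).
\end{equation}
Let $Z$ be the real vector that lists all the $\{\im(\bar y_iy_j)\}^{2}$ and the real and imaginary parts of all the $\bar y_iy_j$ and $y_iy_j$. Then \eqref{eq:kappa} reads $\kappa=\Phi(\E Z)$ for a quadratic map $\Phi$. Define a matrix indexed by pairs of regions,
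\[
G_{ij,kl}=\bigl\{(a_i^{\top}a_k)(a_j^{\top}a_l)-(a_i^{\top}a_l)(a_j^{\top}a_k)\bigr\}^{2}.
\]
Given observations $(U_t,\mathbf x_t)$, $t=1,\dots,n$, let $\hat M(u_0)$ be the local linear estimator of $M(u_0)=\E[Z\mid U=u_0]$, with kernel $K$ and bandwidth $h$. When $G$ is invertible, the estimated network is
\begin{equation}\label{eq:estimator}
\hat C(u_0)=G^{-1}\Phi\bigl(\hat M(u_0)\bigr).
\end{equation}

\subsection{Assumptions}

\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Regional Signals}. $s_j=\sqrt{P_j}\,e^{\mathrm i\phi_j}$, where the $\phi_j$ are independent, uniform on $[0,2\pi)$, and independent of $(P_1,\dots,P_R)$. The joint law of the powers is arbitrary, subject to $\E P_j^{2}<\infty$.
\item \textbf{Background}. $\mathbf e=\mathbf g+\sum_{l=1}^{L}b_lz_l$ with $b_l\in\RR^{r}$. The vector $\mathbf g$ is centred Gaussian, the $z_l$ are centred complex variables with finite fourth moments, and $\mathbf s,\mathbf g,z_1,\dots,z_L$ are independent. The number $L<\infty$, the $b_l$, the laws of the $z_l$ and the covariance of $\mathbf g$ are unknown and otherwise unrestricted.
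\item \textbf{Sampling}. The $(U_t,\mathbf x_t)$ are i.i.d., and $U$ has a continuous positive density $f_U$ on $[-1,1]$. Given $U=u$, the model \eqref{eq:model} satisfies (A1) and (A2). Everything except $A$ may depend on $u$.
\item \textbf{Smoothness and Moments}. $M\in C^{2}[-1,1]$, the matrix $\Omega(u)=\Var(Z\mid U=u)$ is continuous, and $\E[\,|\mathbf x|^{12}\mid U=u]$ is bounded.
\item \textbf{Kernel and Bandwidth}. $K$ is a bounded symmetric density on $[-1,1]$. Moreover $h\to0$, $nh\to\infty$ and $nh^{5}=O(1)$.
\end{enumerate}

Assumptions (A3)--(A5) are needed only for Theorem~\ref{thm:normal}. Some restriction on the joint law of the signals, such as (A1), is unavoidable when $R>r$. Without one, any random multiple of a null vector of $A$ could be added to $\mathbf s$.

A quantity is \emph{identifiable} if it has the same value in any two admissible models with the given $A$ and the same law of $\mathbf x$. A statement holds for \emph{generic} $A$ if it holds outside the zero set of a nonzero polynomial, and hence for almost every $A$.

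\subsection{Theory}

For $a,b\in\RR^{r}$ let
\[
D_{ab}(\xi,\eta)=(a^{\top}\xi)(b^{\top}\eta)-(b^{\top}\xi)(a^{\top}\eta),
\]
and write $D_{ij}=D_{a_ia_j}$. The first result applies the antisymmetry principle of \citet{nolte} and \citet{chella} at the fourth order.

\begin{proposition}\label{pro:cancel}
Under (A1) and (A2),
\begin{equation}\label{eq:identity}
\Gamma_{\mathbf x}=\sum_{i<j}C_{ij}D_{ij}^{2},\qquad\text{and hence}\qquad \kappa=GC .
\end{equation}
The null space of $G$ consists of the vectors $\gamma$ for which the polynomial $\sum_{i<j}\gamma_{ij}D_{ij}^{2}$ is zero.
\end{proposition}

\begin{proof}
The function $\omega_{\mathbf x}^{2}$ is a homogeneous quartic in $(\re\mathbf x,\im\mathbf x)$, so $\Gamma_{\mathbf x}$ is a linear combination of fourth cumulants. It is therefore additive over independent summands, and $\Gamma_{\mathbf g}=0$. For a single source $bz$ with $b$ real, $\omega$ vanishes identically, and the same holds for $bz^{\circ}$. Thus $\Gamma_{\mathbf x}=\Gamma_{A\mathbf s}$. Next,
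\[
\omega_{A\mathbf s}=\sum_{i<j}D_{ij}\sqrt{P_iP_j}\,\sin(\phi_j-\phi_i).
\]
The sines of distinct pairs are orthogonal and have mean square $1/2$, so $2\E\omega_{A\mathbf s}^{2}=\sum_{i<j}\E[P_iP_j]D_{ij}^{2}$. The vector $\mathbf s^{\circ}$ satisfies (A1) with independent powers of the same means. Subtraction gives \eqref{eq:identity}.

If $\sum\gamma_{ij}D_{ij}^{2}=0$, evaluation at the pairs $(a_k,a_l)$ gives $G\gamma=0$. Conversely, $D_{ij}(\xi,\eta)=\langle a_i\wedge a_j,\xi\wedge\eta\rangle$, and $G$ is the Gram matrix of the tensors $(a_i\wedge a_j)^{\otimes2}$. So $G\gamma=0$ implies $\sum\gamma_{ij}(a_i\wedge a_j)^{\otimes2}=0$, and then $\sum\gamma_{ij}D_{ij}^{2}=0$.
\end{proof}

One might hope that other features of the distribution could resolve an ambiguity left by \eqref{eq:identity}. The next theorem shows that they cannot.

\begin{theorem}\label{thm:criterion}
\textbf{Exact Criterion}. Fix any $A$. Under (A1) and (A2), $C_{ij}$ is identifiable if and only if $D_{ij}^{2}$ is not in the span of the other $D_{kl}^{2}$. In particular, the whole network is identifiable if and only if $G$ is invertible.

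Moreover, if $G\gamma=0$, then for every sufficiently small $|\varepsilon|$ there are two models, with all moments finite, that give the same law of $\mathbf x$. The regions are independent in the first, and $C=\varepsilon\gamma$ in the second.
\end{theorem}

It remains to find how many regions the criterion allows. Let $R^{*}(r)$ be the largest $R$ for which $G$ is invertible for some $A\in\RR^{r\times R}$, and put
\[
N=\frac{r(r+1)}2,\qquad d_r=\frac{r^{2}(r^{2}-1)}{12}.
\]
The following theorem is the main result.

\begin{theorem}\label{thm:threshold}
\textbf{Identifiability Threshold}. Assume (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item For generic $A$, every $C_{ij}$ is identifiable if $R\le R^{*}(r)$, and no $C_{ij}$ is identifiable if $R>R^{*}(r)$.
\item For every $r\ge2$, we have $R^{*}(r)\le N$ and
\begin{equation}\label{eq:finite}
\binom{R^{*}(r)}2\le d_r,\qquad \binom{N+1-R^{*}(r)}2\le\binom N2-d_r .
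\end{equation}
\item As $r\to\infty$,
\[
\frac{R^{*}(r)}{r^{2}}\longrightarrow\frac1{\sqrt6}.
\]
\end{enumerate}
\end{theorem}

The upper bound in (iii) is a dimension count. The lower bound is harder, because the order $r^{4}$ polynomials $D_{ij}^{2}$ depend on only order $r^{3}$ parameters and cannot be treated as generic. We first construct topographies for which $G$ has almost full rank. This reduces to the relative position of three tensor product subspaces, which become free in the limit. We then show that a single linear relation among generic topographies forces quadratically many relations when regions are added. Almost full rank therefore implies full rank for slightly fewer regions.

\begin{remark}
The threshold also has a meaning in algebraic geometry. For $R\le N$ general points of $\mathbb P^{r-1}$, the quadrics through the points generate all quartics through them exactly when $R\le R^{*}(r)$; see the end of the proof of Theorem~\ref{thm:threshold}. The conjecture of \citet{gesmundo} on chopped ideals predicts that the first bound in \eqref{eq:finite} gives the exact value. Part (iii) proves this prediction to leading order.
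\end{remark}

\begin{remark}
Two kinds of phase coupling do not create ghost interactions. The vector $\mathbf g$ may include Gaussian regional activity with arbitrary coherence, since it cancels from $\Gamma_{\mathbf x}$. Also, suppose an independent centred term $a_iz+a_jz'$ is added to $\mathbf x$, where $(z,z')$ has any joint law with finite fourth moments. Its $\omega$ equals $D_{ij}\im(\bar zz')$, so it changes only the $(i,j)$ coordinate of $G^{-1}\kappa$.
\end{remark}

Under (A2), independent activity with topography $a_j$ can be assigned either to region $j$ or to the background. Hence $\Var(P_j)$ is not identifiable, which is why our target is a covariance. With Gaussian noise of known covariance, correlations can be recovered too. The following benchmark is a form of the Khatri--Rao argument \citep{delathauwer,ma}.

\begin{proposition}\label{pro:gaussian}
Assume (A1) and (A2), with $L=0$ and the covariance of $\mathbf g$ known. For generic $A$, the means and the full covariance matrix of $(P_1,\dots,P_R)$ are identifiable if $R\le N$. If $R>N$, no $C_{ij}$ is identifiable.
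\end{proposition}

In practice the envelopes are usually transformed first. Amplitude envelope correlation uses $f(P)=\sqrt P$, while \citet{hipp} and \citet{yang} use $f(P)=\log P$. Either choice removes the whole gain over the rank.

\begin{theorem}\label{thm:log}
\textbf{Failure of Non-polynomial Transformations}. Let $\mathbf e=0$, let $A$ be generic, and fix $i\ne j$. In each case below there are two laws of $\mathbf s$ satisfying (A1), with the same law of $\mathbf x$ and the same law of each $s_k$. The regions are independent under the first, while $f(P_i)$ and $f(P_j)$ have nonzero correlation under the second.
\begin{enumerate}[label=(\roman*)]
\item $R>r$, and $f$ is measurable, is not almost everywhere equal to a polynomial, and satisfies $|f(t)|\le c(1+t^{c}+|\log t|)$ for some $c>0$. Both laws have all moments finite.
\item $R\ge2r$, and $f(t)=\log t$ or $f(t)=\sqrt t$. Both laws have bounded envelopes.
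\end{enumerate}
\end{theorem}

For $R\le r$ and $\mathbf e=0$, a generic $A$ has a left inverse and $\mathbf s$ is observed. The limit $r$ in part (i) is therefore exact. Part (ii) shows that, once $R\ge2r$, no tail condition repairs the two usual transformations.

Finally, we return to time-varying connectivity. Let $K^{*}$ be the equivalent kernel of the local linear fit at $u_0$. It equals $K$ when $u_0\in(-1,1)$. At an endpoint it equals $(\nu_2-\nu_1t)K(t)/(\nu_0\nu_2-\nu_1^{2})$ on $[0,1]$, where $\nu_j=\int_0^1t^{j}K(t)\,\mathrm dt$.

\begin{theorem}\label{thm:normal}
\textbf{Asymptotic Normality}. Assume (A1)--(A5), and let $G$ be invertible, as it is for generic $A$ with $R\le R^{*}(r)$. Fix $u_0\in[-1,1]$, and put $\Psi=G^{-1}\Phi'(M(u_0))$ and $\mu_2=\int t^{2}K^{*}(t)\,\mathrm dt$. With $A$ fixed and $n\to\infty$,
\[
\sqrt{nh}\Bigl(\hat C(u_0)-C(u_0)-\frac{h^{2}\mu_2}2\,\Psi M''(u_0)\Bigr)\xrightarrow{d}
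\mathcal N\Bigl(0,\ \frac{\int (K^{*})^{2}}{f_U(u_0)}\,\Psi\,\Omega(u_0)\Psi^{\top}\Bigr).
\]
In particular, $\hat C(u_0)-C(u_0)=O_p(n^{-2/5})$ when $h\asymp n^{-1/5}$.
\end{theorem}

This is the rate that \citet{yang} obtain for two directly observed signals. Leakage and interference affect the constants, but not the rate, in the interior and at the endpoints.

\section{Implications for Real Data Analysis}\label{sec:real}

\citet{yang} report a noise covariance of rank about $73$, and a gap after the $70$th singular value of the regional signals in the delta band. Table~\ref{tab:bounds} evaluates our results at these ranks and at a smaller one.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
 & Log-power or amplitude & Power covariance, & Power correlation,\\
Rank $r$ & correlation, no noise & background as in (A2) & known Gaussian noise\\
\midrule
32 & 32 & between 207 and 418 & 528\\
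70 & 70 & between 1012 and 2000 & 2485\\
73 & 73 & between 1102 and 2175 & 2701\\
\bottomrule
\end{tabular}
\caption{The largest number of regions for which each measure is identifiable, under (A1) and for generic known topographies.}\label{tab:bounds}
\end{table}

For example, $r=70$ gives $N=2485$, $d_r=2{,}000{,}425$ and $\binom N2-d_r=1{,}085{,}945$. Since $\binom{2001}2>d_r$ and $\binom{1475}2=1{,}087{,}075$, the bounds \eqref{eq:finite} give $1012\le R^{*}(70)\le2000$.

Two conclusions follow within the model. First, $200$ regions exceed twice the reported rank. By Theorem~\ref{thm:log}, no leakage correction, truncated or otherwise, consistently recovers the instantaneous log-power correlations of the sources for all envelope laws. Second, the power covariance network is generically identifiable for $200$ regions at rank $32$, and for $1000$ regions at rank $70$. For a particular head model, the condition to check is the invertibility of $G$.

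\section{Conclusion and Discussion}\label{sec:conclusion}

For phase-incoherent regions with generic known topographies, a recording of rank $r$ determines the power covariance network of about $r^{2}/\sqrt6$ regions, whatever independent sources interfere with it. The network is obtained from one statistic per pair and one linear system. Log-power and amplitude correlations are limited to $r$ regions.

\paragraph{Limitations}
First, we determine $R^{*}(r)$ only to leading order, and bound it at finite $r$. Second, we do not bound the condition number of $G$. Nearby regions have similar topographies, so the variance in Theorem~\ref{thm:normal} may be large, and we report no simulations or data analysis. Third, each region has a single known topography. The cancellation of the background does not use this knowledge, but the assignment of coupling to particular pairs does.

Fourth, the impossibility results concern the law of one observation, and hence independent samples. They show that ghost coupling exists, without measuring how large it can be. Temporal structure, low-pass filtering of the envelopes, or a parametric model such as Gaussian log-power may supply further information. Proposition~\ref{pro:cancel} holds at each time point whatever the serial dependence, but Theorem~\ref{thm:normal} assumes independence.

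\paragraph{Scope, Generalisability, and Future Directions}
The model uses only real instantaneous mixing, so the results apply equally to EEG. Unknown topographies would add order $r^{3}$ parameters to a problem with order $r^{4}$ equations. This suggests that the same leading-order threshold holds for generic networks without a head model, which we have not proved.

\appendix
\section{Appendix: Proofs of Theoretical Results}

\subsection{Preliminary Lemmas}

The first lemma supplies the distributions for the impossibility results. For $g$ on $\CC^{m}$ write $\hat g(w)=\int e^{\mathrm i\re(w^{*}z)}g(z)\,\mathrm dz$, and denote the inverse transform by $\chi^{\vee}$. Let $\mathcal G$ be the class of compactly supported Gevrey functions of order $3/2$. We use the following standard facts \citep[Chapter~1]{rodino}.
\begin{itemize}
\item $\mathcal G$ is closed under products, tensor products, multiplication by polynomials and averaging over rotations.
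\item It contains a cut-off equal to $1$ on any given compact set and supported in any given neighbourhood of it. It is dense in the test functions on every open set.
\item If $\chi\in\mathcal G$, then $|\chi^{\vee}(z)|\le c_1\exp(-c_2|z|^{2/3})$ for some $c_1,c_2>0$.
\end{itemize}

\begin{lemma}\label{lem:density}
There is a radial probability density $p$ on $\CC$, with $p(z)\asymp e^{-|z|^{1/2}}$, that has the following property. Let $H$ be a real even polynomial on $\CC^{m}=\RR^{2m}$ with $H(0)=0$. For all sufficiently small $|\varepsilon|$, the function $e^{\varepsilon H(w)}\prod_{j}\hat p(w_j)$ is the characteristic function of a density lying between $\frac12p^{\otimes m}$ and $\frac32p^{\otimes m}$.
\end{lemma}

\begin{proof}
Take a nonzero real radial $\chi_0\in\mathcal G$. Let $p$ be the convolution of $e^{-|z|^{1/2}}$ with $(\chi_0^{\vee})^{2}$, normalised to have mass one. Then $\hat p$ has compact support. Subadditivity of $|z|^{1/2}$ gives both $p(z)\asymp e^{-|z|^{1/2}}$ and
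\begin{equation}\label{eq:shift}
p(z-y)\le e^{|y|^{1/2}}p(z).
\end{equation}
Choose a real even $\chi\in\mathcal G$ equal to $1$ on the support of $\hat p^{\otimes m}$. The function $g=(\chi H)^{\vee}$ is real, and $\beta=\int|g(y)|\exp(\sum_j|y_j|^{1/2})\,\mathrm dy$ is finite. By \eqref{eq:shift} and induction, $|g^{*k}*p^{\otimes m}|\le\beta^{k}p^{\otimes m}$. Hence
\[
p_\varepsilon=\sum_{k\ge0}\frac{\varepsilon^{k}}{k!}\,g^{*k}*p^{\otimes m}
\quad\text{satisfies}\quad
|p_\varepsilon-p^{\otimes m}|\le(e^{|\varepsilon|\beta}-1)\,p^{\otimes m}.
\]
Its transform is $e^{\varepsilon H}\hat p^{\otimes m}$, which equals $1$ at the origin.
\end{proof}

The next two lemmas give the lower bound on the threshold. Two blocks of a partition of an ordered set \emph{cross} if there are $t_1<t_2<t_3<t_4$ with $t_1,t_3$ in one block and $t_2,t_4$ in the other.

\begin{lemma}\label{lem:trace}
Let $\pi$ be a partition of $\{1,\dots,q\}$ with $b$ blocks, and let $\pi(t)$ be the block containing $t$. Attach to the blocks independent uniform unit vectors $u_B\in\RR^{m}$. As $m\to\infty$,
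\[
\E\Tr\prod_{t=1}^{q}u_{\pi(t)}u_{\pi(t)}^{\top}=
\begin{cases}
m^{1-b},&\text{if no two blocks cross},\\
O(m^{-b}),&\text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Two cyclically adjacent equal factors can be merged, since $uu^{\top}$ is a projection. A factor that occurs only once can be replaced by its mean $I/m$. Neither step changes whether the partition has a crossing.

A nonempty non-crossing partition has a block that is an interval, so one of the steps always applies. It therefore reduces to the empty product, which has trace $m$, and the value is $m^{1-b}$.

A crossing partition reduces to a cyclic word with $b'\ge2$ blocks, length at least $2b'$, and no equal neighbours. A factor $m^{b'-b}$ is collected on the way. The remaining trace is a product of at least $2b'$ inner products, each between two independent unit vectors. Every fixed $L^{k}$ norm of such an inner product is $O(m^{-1/2})$. By H\"older's inequality the expectation of the product is $O(m^{-b'})$.
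\end{proof}

\begin{lemma}\label{lem:free}
\textbf{Three Tensor Product Subspaces}. Let $V_1,\dots,V_4$ be copies of $\RR^{m}$, and put $\theta=\sqrt{2/3}$ and $J=\lfloor\theta m^{2}\rfloor$. For each $\alpha<\beta$, let $W_{\alpha\beta}\subset V_\alpha\otimes V_\beta$ be spanned by $J$ products $u\otimes v$, where all the factors are independent uniform unit vectors. Inside $V_1\otimes V_2\otimes V_3\otimes V_4$ define
\[
E_1=W_{12}\otimes W_{34},\qquad E_2=W_{13}\otimes W_{24},\qquad E_3=W_{14}\otimes W_{23}.
\]
Then, as $m\to\infty$,
\[
\E\dim\{(y_1-y_3,\ y_2-y_3):y_i\in E_i\}\ge(2-o(1))\,m^{4}.
\]
\end{lemma}

For Haar-distributed subspaces, the freeness used below is due to \citet{charlesworth}. The dimension count for unrestricted subspaces is related to the tightness of Shearer's bound \citep{he}. Our subspaces must be spanned by product vectors, so we compute the moments directly. The limit law for one sum of random product projections appears in \citet{ambainis}.

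\begin{proof}
Let $T_{\alpha\beta}=\sum uu^{\top}\otimes vv^{\top}$, where the sum runs over the $J$ products spanning $W_{\alpha\beta}$. Let it act as the identity on the other two tensor factors. Then
\[
T_1=T_{12}T_{34},\qquad T_2=T_{13}T_{24},\qquad T_3=T_{14}T_{23}
\]
are positive semidefinite, with ranges $E_1,E_2,E_3$. The dimension in the lemma is the rank of
\[
\mathbf B=\begin{pmatrix}T_1&0&-T_3\\0&T_2&-T_3\end{pmatrix}.
\]

\textbf{Step 1: Joint moments.} Fix pairs $e_1,\dots,e_q\subset\{1,2,3,4\}$ and expand $m^{-4}\E\Tr(T_{e_1}\cdots T_{e_q})$. Each term defines a partition $\pi$ of $\{1,\dots,q\}$, in which two positions share a block if they use the same product vector. Every block carries a single pair $e$. A given $\pi$ with this property arises from $(1+o(1))J^{|\pi|}$ terms.

The expected trace of a term factorises over the four spaces $V_\alpha$. The factor for $V_\alpha$ involves only the $b_\alpha$ blocks whose pair contains $\alpha$, and $\sum_\alpha b_\alpha=2|\pi|$. Suppose that, for each $\alpha$, these blocks do not cross. By Lemma~\ref{lem:trace}, $\pi$ then contributes
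\[
(1+o(1))\,J^{|\pi|}m^{-4}\prod_{\alpha}m^{1-b_\alpha}\longrightarrow\theta^{|\pi|}.
\]
Otherwise it contributes $O(1/m)$. Call $\pi$ \emph{admissible} if every block carries a single pair and crossing blocks carry disjoint pairs. We have shown that
\begin{equation}\label{eq:moments}
m^{-4}\,\E\Tr(T_{e_1}\cdots T_{e_q})\longrightarrow\sum_{\pi\text{ admissible}}\theta^{|\pi|}.
\end{equation}

\textbf{Step 2: Freeness.} Merge the blocks of $\pi$ that are linked by a chain of crossings. The result is a non-crossing partition $\sigma$. Conversely, $\pi$ is specified by $\sigma$ together with a crossing-connected partition of each block of $\sigma$ \citep[compare][]{lehner}. Thus the limit in \eqref{eq:moments} equals
\[
\sum_{\sigma\text{ non-crossing}}\ \prod_{B\in\sigma}c(B),
\]
where $c(B)$ is the sum of $\theta^{|\pi|}$ over the admissible crossing-connected partitions of $B$. This is the moment--cumulant formula, so the $c(B)$ are the free cumulants of the limit.

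Crossing blocks carry complementary pairs. Hence $c(B)=0$ unless all the pairs in $B$ belong to just one of the families $\{12,34\}$, $\{13,24\}$, $\{14,23\}$. Vanishing of mixed free cumulants is equivalent to freeness \citep[Lecture~11]{nica}, so the three families are free in the limit.

By \eqref{eq:moments}, each $T_{\alpha\beta}$ has the limiting moments of the free Poisson law of rate $\theta$. This law has compact support in $[0,\infty)$ and mass $1-\theta$ at zero \citep[Lecture~12]{nica}. The two matrices of one family are independent and act on different tensor factors, so their joint moments factorise. It follows that $(T_1,T_2,T_3)$ converges in expected moments to a free triple $(t_1,t_2,t_3)$. Each $t_i$ is distributed as a product of two classically independent free Poisson variables. We realise the $t_i$ as bounded positive operators in a von Neumann algebra with a faithful normal tracial state $\tau$. Their support projections $p_i$ are free, and $\tau(p_i)=\theta^{2}=2/3$.

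\textbf{Step 3: The limiting kernel.} Free projections satisfy $\tau(p\wedge p')=\max\{\tau(p)+\tau(p')-1,0\}$, where $p\wedge p'$ projects onto the intersection of their ranges \citep[Example~3.6.7]{vdn}. Applying this twice gives $\tau(p_1\wedge p_2)=1/3$ and then $\tau(p_1\wedge p_2\wedge p_3)=0$. So the three ranges have zero intersection.

Let $\mathbf b$ be $\mathbf B$ with $t_i$ in place of $T_i$. A vector in its kernel satisfies $t_1y_1=t_2y_2=t_3y_3$, and this common value must be zero. The kernel projection of $\mathbf b$ is therefore $\bigoplus_i(1-p_i)$, whose total trace is $1$.

\textbf{Step 4: Return to finite $m$.} The expected eigenvalue counting measure of $\mathbf B^{\top}\mathbf B$, divided by $m^{4}$, converges in moments to the spectral measure of $\mathbf b^{*}\mathbf b$. The limit has compact support, so the convergence is also weak. The portmanteau theorem for the closed set $\{0\}$ gives $\limsup m^{-4}\E\dim\ker\mathbf B\le1$. Since $\mathbf B$ has $3m^{4}$ columns, the lemma follows.
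\end{proof}

\subsection{Proofs}

For $\zeta=\xi+\mathrm i\eta\in\CC^{r}$ and $a\in\RR^{r}$, put
\[
Q=\xi\xi^{\top}+\eta\eta^{\top},\qquad q_a=|a^{\top}\zeta|^{2}=a^{\top}Qa,\qquad q_j=q_{a_j}.
\]
Let $\varphi$ denote a characteristic function, so that $\varphi_{A\mathbf s}(\zeta)=\varphi_{\mathbf s}(A^{\top}\zeta)$. Under (A1), $\varphi_{\mathbf s}(w)=\E\prod_jJ_0(\sqrt{P_j}\,|w_j|)$, where $J_0(t)=1-t^{2}/4+t^{4}/64-\cdots$ is the Bessel function. The quartic Taylor term of $\log\varphi_{\mathbf s}$ is therefore
\begin{equation}\label{eq:quartic}
\frac1{16}\sum_{i<j}C_{ij}|w_i|^{2}|w_j|^{2}+\frac1{64}\sum_j\bigl\{\E P_j^{2}-2(\E P_j)^{2}\bigr\}|w_j|^{4}.
\end{equation}
A density on $\CC^{R}$ with finite fourth moments satisfies (A1) whenever it is invariant under separate rotations of the coordinates.

\paragraph{The proof of Theorem~\ref{thm:criterion}}
\begin{proof}
The law of $\mathbf x$ determines $\Gamma_{\mathbf x}$. If $D_{ij}^{2}$ is not in the span of the others, \eqref{eq:identity} then determines $C_{ij}$. Otherwise there is a relation $\sum\gamma_{kl}D_{kl}^{2}=0$ with $\gamma_{ij}\ne0$. So it suffices to prove the last assertion of the theorem. We multiply characteristic functions by exponentials of polynomials, an ambiguity familiar from the theory of linear forms in independent variables \citep{kagan}.

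The Gram identity gives $D_{ab}^{2}=q_aq_b-(a^{\top}Qb)^{2}$. Also $q_{a\pm b}=q_a+q_b\pm2a^{\top}Qb$. Together these yield
\[
12\,q_aq_b=q_{a+b}^{2}+q_{a-b}^{2}-2q_a^{2}-2q_b^{2}+8D_{ab}^{2}.
\]
Take $(a,b)=(a_i,a_j)$, multiply by $\gamma_{ij}$ and sum over $i<j$. The last terms cancel, so
\begin{equation}\label{eq:ridge}
\sum_{i<j}\gamma_{ij}\,q_iq_j=\sum_{l=1}^{L}\lambda_l\,q_{b_l}^{2}
\end{equation}
for some real $\lambda_l$, with each $b_l$ of the form $a_i$ or $a_i\pm a_j$.

Both models use these $b_l$, and $\mathbf g=0$. In the first, all the $s_j$ and $z_l$ are independent with the density $p$ of Lemma~\ref{lem:density}. In the second,
\[
\varphi_{\mathbf s}(w)=\exp\Bigl(\frac\varepsilon{16}\sum_{i<j}\gamma_{ij}|w_i|^{2}|w_j|^{2}\Bigr)\prod_j\hat p(w_j),\qquad
\varphi_{z_l}(w)=\exp\Bigl(-\frac{\varepsilon\lambda_l}{16}|w|^{4}\Bigr)\hat p(w).
\]
For small $|\varepsilon|$, Lemma~\ref{lem:density} shows that these are characteristic functions of densities with all moments finite. They are invariant under separate rotations, so (A1) and (A2) hold. By \eqref{eq:ridge}, the exponential factors cancel in
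\[
\varphi_{\mathbf x}(\zeta)=\varphi_{\mathbf s}(A^{\top}\zeta)\prod_l\varphi_{z_l}(b_l^{\top}\zeta).
\]
The two laws of $\mathbf x$ therefore coincide. By \eqref{eq:quartic}, the second model has $C=\varepsilon\gamma$.
\end{proof}

\paragraph{The proof of Theorem~\ref{thm:threshold}}
\begin{proof}
For symmetric matrices $S,T$ define the symmetric bilinear product
\[
(S\diamond T)(\xi,\eta)=(\xi^{\top}S\xi)(\eta^{\top}T\eta)+(\eta^{\top}S\eta)(\xi^{\top}T\xi)-2(\xi^{\top}S\eta)(\xi^{\top}T\eta).
\]
This is the Kulkarni--Nomizu product of Riemannian geometry. It satisfies $aa^{\top}\diamond bb^{\top}=D_{ab}^{2}$, which is zero when $a=b$. For subspaces, let $W\diamond W'$ denote the span of all products. With $W=\operatorname{span}\{a_ja_j^{\top}\}$, we obtain
\begin{equation}\label{eq:span}
\operatorname{span}\{D_{ij}^{2}:i<j\}=W\diamond W .
\end{equation}

\textbf{Step 1: The ambient dimension.} Each $D_{ab}^{2}$ is a quadratic form in the Pl\"ucker coordinates of $\xi\wedge\eta$. The polynomials in $(\xi,\eta)$ of this kind form the irreducible $\mathrm{GL}_r$-module of shape $(2,2)$, which has dimension $d_r$ \citep[\S15.4 and Theorem~6.3]{fulton}. The span of all the $D_{ab}^{2}$ is a nonzero invariant subspace, so it has dimension exactly $d_r$. Hence $R^{*}=R^{*}(r)$ is finite and $\binom{R^{*}}2\le d_r$. Clearly $R^{*}\ge2$.

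\textbf{Step 2: All or nothing.} For each set of pairs, the rank of the corresponding family of $D_{ij}^{2}$ is maximal outside the zero set of a minor. There are finitely many sets, so a generic $A$ maximises all these ranks at once. The maximal ranks are unchanged by relabelling the regions.

If $R\le R^{*}$, the full family is generically independent. If $R>R^{*}$, some member can be removed without lowering the rank. By relabelling, the same is true of every member, so every $D_{ij}^{2}$ lies in the span of the others. Theorem~\ref{thm:criterion} now gives (i).

\textbf{Step 3: One relation forces many.} Let $\varrho(R)$ be the maximal rank of $\{D_{ij}^{2}:i<j\le R\}$. We claim that
\begin{equation}\label{eq:exchange}
\binom{R+1-R^{*}}2\le\binom R2-\varrho(R)\qquad\text{for all }R\ge R^{*}.
\end{equation}
The argument is of the kind used for weak saturation of graphs \citep{kalai}. The claim is trivial for $R=R^{*}$. Otherwise take a generic $A$, and let $I=\{1,\dots,R^{*}-1\}$. For distinct $i,j\notin I$, apply Step 2 to the $R^{*}+1$ regions $I\cup\{i,j\}$. It shows that $D_{ij}^{2}$ is spanned by the other pairs in this set, all of which meet $I$. So the $\binom{R+1-R^{*}}2$ pairs that avoid $I$ can be deleted together without changing the span. This proves \eqref{eq:exchange}.

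For $R=N$, the $a_ja_j^{\top}$ can be chosen to span all symmetric matrices. By \eqref{eq:span} and Step 1, $\varrho(N)=d_r$. Thus $d_r\le\binom N2$, which gives $R^{*}\le N$. Applying \eqref{eq:exchange} with $R=N$ completes (ii).

\textbf{Step 4: Topographies of almost full rank.} Fix $k\ge4$ and let $m=\lfloor r/k\rfloor$. Choose mutually orthogonal coordinate subspaces $V_1,\dots,V_k\subset\RR^{r}$ of dimension $m$, and take $\theta$ and $J$ from Lemma~\ref{lem:free}. We use two kinds of topographies.
\begin{itemize}
\item For each $\alpha$, take $m(m+1)/2$ vectors $a\in V_\alpha$ such that the $aa^{\top}$ span the symmetric matrices on $V_\alpha$.
\item For each $\alpha<\beta$, take $J$ vectors $u+v$, where all the $u\in V_\alpha$ and $v\in V_\beta$ are independent uniform unit vectors.
\end{itemize}
Their total number is $R=km(m+1)/2+\binom k2J$. The space $W$ contains $uu^{\top}$, $vv^{\top}$ and $(u+v)(u+v)^{\top}$, and hence $uv^{\top}+vu^{\top}$. Identifying this last matrix with $u\otimes v$, we see that $W$ contains spaces $W_{\alpha\beta}$ as in Lemma~\ref{lem:free}.

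Consider four of the subspaces, say $V_1,\dots,V_4$. Then $W\diamond W$ contains
\[
\mathcal L=W_{12}\diamond W_{34}+W_{13}\diamond W_{24}+W_{14}\diamond W_{23}.
\]
The polynomials in $\mathcal L$ are linear in the $V_\alpha$-components of $(\xi,\eta)$ for each $\alpha\le4$, and do not involve the other components. The space of all such polynomials is $(V_1\otimes\dots\otimes V_4)\otimes(\RR^{2})^{\otimes4}$.

For $v_\alpha\in V_\alpha$, put $\ell_\alpha=(v_\alpha^{\top}\xi,v_\alpha^{\top}\eta)\in\RR^{2}$ and $[\alpha\beta]=\det(\ell_\alpha,\ell_\beta)$. Polarising the identity $aa^{\top}\diamond bb^{\top}=D_{ab}^{2}$ gives
\[
(v_1v_2^{\top}+v_2v_1^{\top})\diamond(v_3v_4^{\top}+v_4v_3^{\top})=2\bigl([13][24]+[14][23]\bigr).
\]
The other two pairings are analogous. Hence $\mathcal L=\sum_{i=1}^{3}E_i\otimes\epsilon_i$, where the $\epsilon_i\in(\RR^{2})^{\otimes4}$ are the multilinear forms
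\[
\epsilon_1=[13][24]+[14][23],\qquad\epsilon_2=[12][34]-[14][23],\qquad\epsilon_3=-[12][34]-[13][24].
\]
These forms sum to zero. Let $\mathrm e,\mathrm e'$ be the standard basis of $\RR^{2}$. The pair $(\epsilon_1,\epsilon_2)$ takes the value $(2,-1)$ at $(\mathrm e,\mathrm e,\mathrm e',\mathrm e')$, and $(-1,2)$ at $(\mathrm e,\mathrm e',\mathrm e,\mathrm e')$. So $\epsilon_1$ and $\epsilon_2$ are independent. Since
\[
\sum_iy_i\otimes\epsilon_i=(y_1-y_3)\otimes\epsilon_1+(y_2-y_3)\otimes\epsilon_2,
\]
Lemma~\ref{lem:free} gives $\E\dim\mathcal L\ge(2-o(1))m^{4}$.

Different choices of four subspaces give polynomials of different multidegrees, so the corresponding spaces $\mathcal L$ form a direct sum. Every realisation has $\dim(W\diamond W)\le\varrho(R)$ by \eqref{eq:span}. Taking expectations,
\begin{equation}\label{eq:almost}
\varrho(R)\ge\binom k4(2-o(1))\,m^{4}\qquad(r\to\infty,\ k\text{ fixed}).
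\end{equation}

\textbf{Step 5: Conclusion.} In Step 4, $R/r^{2}\to c_k$ as $r\to\infty$, where we set
\[
c_k=\frac1{2k}+\frac\theta2\Bigl(1-\frac1k\Bigr),\qquad\delta_k=c_k^{2}-\frac4{k^{4}}\binom k4 .
\]
We have $\delta_k\ge0$, by \eqref{eq:almost} and $\varrho(R)\le\binom R2$. Either $R\le R^{*}$, or \eqref{eq:exchange} and \eqref{eq:almost} give $(R-R^{*})^{2}\le(\delta_k+o(1))r^{4}$. In both cases
\[
\liminf_{r\to\infty}\frac{R^{*}(r)}{r^{2}}\ge c_k-\sqrt{\delta_k}.
\]
As $k\to\infty$, $c_k\to\theta/2=1/\sqrt6$ and $\delta_k\to1/6-4/24=0$. The matching upper bound follows from $\binom{R^{*}}2\le d_r$. This proves (iii).
\end{proof}

The same notation explains Remark~1. View $\diamond$ as a linear map on the symmetric square of the space of symmetric matrices. Its kernel contains every $a^{\otimes4}$ and has dimension $\binom{N+1}2-d_r=\binom{r+3}4$. So the kernel is exactly the space of fully symmetric tensors. For generic $A$ with $R\le N$, it follows that $G$ is invertible if and only if the fully symmetric tensors in $W\otimes W$ are spanned by the $a_j^{\otimes4}$. The former space is the annihilator of the quartics generated by the quadrics through the points $a_j$. The span of the $a_j^{\otimes4}$ is the annihilator of all quartics through them.

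\paragraph{The proof of Proposition~\ref{pro:gaussian}}
\begin{proof}
Let $R\le N$. For generic $A$, the matrices $a_ja_j^{\top}$ are independent. The identity $\E\mathbf x\mathbf x^{*}-\E\mathbf g\mathbf g^{*}=\sum_j(\E P_j)a_ja_j^{\top}$ then determines the means.

The $q_j$ are independent linear forms on symmetric matrices, so the products $q_iq_j$, $i\le j$, are independent quadratic forms. They remain independent as functions of $(\xi,\eta)$. Indeed, if a quadratic form vanishes at every $\xi\xi^{\top}+\eta\eta^{\top}$, its bilinear form vanishes at every pair $(\xi\xi^{\top},\eta\eta^{\top})$, and so is zero. The quartic term of $\log\varphi_{\mathbf x}$ is \eqref{eq:quartic} with $|w_j|^{2}=q_j$. It therefore determines every $C_{ij}$ and $\E P_j^{2}$.

Let $R>N$. Generically any $N$ of the $a_ja_j^{\top}$ form a basis, so there is a relation $\sum_j\lambda_ja_ja_j^{\top}=0$ with every $\lambda_j\ne0$. Apply Lemma~\ref{lem:density} with $H(w)=(\sum_j\lambda_j|w_j|^{2})^{2}$, which vanishes at every $w=A^{\top}\zeta$. The law of $\mathbf x$ does not depend on $\varepsilon$, while $C_{ij}=32\varepsilon\lambda_i\lambda_j$ by \eqref{eq:quartic}.
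\end{proof}

\paragraph{The proof of Theorem~\ref{thm:log}}
\begin{proof}
Put $F(z)=f(|z|^{2})$. In each case we take a radial product density $p_0$ on $\CC^{R}$, and construct a real function $g$ that is radial in each coordinate and satisfies:
\begin{enumerate}[label=(\alph*)]
\item $|g|\le c\,p_0$ for some constant $c$;
\item $\hat g$ vanishes on $A^{\top}\CC^{r}$ and on every coordinate axis;
\item $\int F(z_i)F(z_j)g(z)\,\mathrm dz\ne0$.
\end{enumerate}
For small $\varepsilon>0$, (a) and (b) show that $p_0+\varepsilon g$ is a density. It has the same marginals as $p_0$ and gives the same law of $\mathbf x$. The variance of $F(s_k)$ is finite and positive in both cases. By (c), the correlation under $p_0+\varepsilon g$ is nonzero.

\textbf{Case (i).} Take $p_0=p^{\otimes R}$, with $p$ from Lemma~\ref{lem:density}. The function $F$ is a radial tempered distribution and is not a polynomial. The support of its Fourier transform therefore contains a circle $|w|=t$ with $t>0$. For generic $A$, the compact set
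\[
\mathbb T=\{w\in\CC^{R}:|w_i|=|w_j|=t,\ w_k=0\text{ for }k\ne i,j\}
\]
does not meet $A^{\top}\CC^{r}$. If $R\ge r+2$, this holds because the other $R-2$ columns span $\RR^{r}$. If $R=r+1$, then $A^{\top}\CC^{r}$ is a hyperplane $\sum_k\lambda_kw_k=0$, and generically $|\lambda_i|\ne|\lambda_j|$.

By density and rotational averaging, there is a real radial $\chi\in\mathcal G$, supported in an arbitrarily thin annulus around $|w|=t$, with $\int F\chi^{\vee}\ne0$. Take a real radial $\chi_0\in\mathcal G$, supported near $0$, with $\chi_0(0)=1$. Define $g$ by
\[
\hat g(w)=\chi(w_i)\chi(w_j)\prod_{k\ne i,j}\chi_0(w_k).
\]
Its support lies in a small neighbourhood of $\mathbb T$, which gives (b). The decay of $\chi^{\vee}$ and $\chi_0^{\vee}$ gives (a). The integral in (c) equals $(\int F\chi^{\vee})^{2}\ne0$.

\textbf{Case (ii).} Let $\mathcal V$ be the cone of complex symmetric $r\times r$ matrices of rank at most two. It has dimension $2r-1$. Put $\Lambda(Q)=(a_k^{\top}Qa_k)_{k\le R}$.

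For generic $A$, any $2r-1$ coordinates of $\Lambda$ have no common zero on $\mathcal V\setminus\{0\}$. To see this, note that no nonzero $Q$ satisfies $a^{\top}Qa=0$ for all real $a$. The vectors $a_k$ can thus be chosen in turn so that each lowers the dimension of the common zero set. The existence of a nonzero common zero is a Zariski-closed condition on $A$, so this one example proves the generic statement.

Consequently $\Lambda$ defines a morphism on the projective variety of $\mathcal V$, and $\Lambda(\mathcal V)$ is a Zariski-closed cone. Since $R-1\ge2r-1$, this cone does not contain the $i$th coordinate vector. So some homogeneous polynomial $H$, of degree $d$ say, vanishes on $\Lambda(\mathcal V)$ and has coefficient $1$ at $q_i^{d}$. Replace its coefficients by their real parts. It still vanishes at the real points $(|a_k^{\top}\zeta|^{2})_k=\Lambda(\xi\xi^{\top}+\eta\eta^{\top})$.

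Let $p_0$ be uniform on the unit polydisc, and let $\Delta_k$ be the Laplacian in $z_k$. For real radial test functions $\psi,\psi',\psi_0$ on the unit disc, with $\int\psi_0=1$, set
\[
g=\Delta_i\Delta_j\,H(\Delta_1,\dots,\Delta_R)\Bigl[\psi(z_i)\psi'(z_j)\prod_{k\ne i,j}\psi_0(z_k)\Bigr].
\]
Then (a) holds. So does (b), because $\hat g$ has the factor $|w_i|^{2}|w_j|^{2}H(|w_1|^{2},\dots,|w_R|^{2})$.

Integration over $z_k$, $k\ne i,j$, removes every term that contains $\Delta_k$. Let $c_l$ be the coefficient of $q_i^{d-l}q_j^{l}$ in $H$, so that $c_0=1$. The integral in (c) equals
\[
\sum_{l=0}^{d}c_l\,\langle\Delta^{d-l+1}F,\psi\rangle\,\langle\Delta^{l+1}F,\psi'\rangle .
\]
The radial distributions $\Delta^{l}F$, $l\ge1$, are linearly independent on the disc. For $F=\log|z|^{2}$ they equal $4\pi\Delta^{l-1}\delta_0$. For $F=|z|$ they are nonzero multiples of $|z|^{1-2l}$ away from the origin. We can therefore choose $\psi$ and $\psi'$ so that the term $l=0$ is the only nonzero one. This gives (c).
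\end{proof}

\paragraph{The proof of Theorem~\ref{thm:normal}}
\begin{proof}
Write $\hat M(u_0)=\sum_t\ell_tZ_t$. The local linear weights vanish for $|U_t-u_0|>h$ and reproduce linear functions. They also satisfy \citep[Chapter~3]{fan}
\[
\sum_t|\ell_t|=O_p(1),\qquad \max_t|\ell_t|=O_p\Bigl(\frac1{nh}\Bigr),
\]
\[
h^{-2}\sum_t\ell_t(U_t-u_0)^{2}\xrightarrow{p}\mu_2,\qquad nh\sum_t\ell_t^{2}\xrightarrow{p}\frac{\int(K^{*})^{2}}{f_U(u_0)} .
\]
By Taylor's theorem, the bias given the design is $\frac12h^{2}\mu_2M''(u_0)+o_p(h^{2})$. By (A4), $Z$ has bounded conditional third moments and a continuous conditional covariance. Lyapunov's theorem, applied given the design, and $nh^{5}=O(1)$ then yield
\[
\sqrt{nh}\Bigl(\hat M(u_0)-M(u_0)-\frac{h^{2}\mu_2}2M''(u_0)\Bigr)\xrightarrow{d}\mathcal N\Bigl(0,\frac{\int(K^{*})^{2}}{f_U(u_0)}\,\Omega(u_0)\Bigr).
\]
Proposition~\ref{pro:cancel} gives $C(u_0)=G^{-1}\Phi(M(u_0))$. Since $\Phi$ is quadratic,
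\[
\hat C(u_0)-C(u_0)=\Psi\bigl(\hat M(u_0)-M(u_0)\bigr)+O_p\bigl((nh)^{-1}\bigr),
\]
and the result follows.
\end{proof}

\end{document}
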